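\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newcommand{\D}{C_{\mathrm{df}}}
\newcommand{\All}{C_{\mathrm{all}}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Equilibrium Points of an AND-OR Tree: Arbitrary Shapes and FKG Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fix the probability $r$, $0<r<1$, that the root of an AND-OR tree has the value 0. Suzuki and Niida [2015, Ann. Pure Appl. Logic] proved that, on a uniform binary tree, the hardest independent distribution (ID) is then identically distributed (IID). Later work extended this to balanced trees, still with independent leaves. We weaken independence to the FKG lattice condition, and we allow any shape and any positive leaf costs. Against depth-first algorithms we show: (1) The maximum cost over FKG distributions is attained by an ID, and it is concave in $r$. (2) If the cost of a query does not depend on its answer, the hardest ID is unique, except below nodes whose values are almost surely constant. Against all algorithms we show: (3) On a balanced tree whose leaves have identical costs, the IID is the only hardest FKG distribution. (4) With costs as in (2), both (1) and (2) hold for every tree of height at most 3. At height 4 the two classes of algorithms can have different equilibrium values over IDs. The lattice condition cannot be weakened to positive association.
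\end{abstract}

\section{Introduction}

The average cost of searching a game tree has been studied since Knuth and Moore \cite{KM75} and Pearl \cite{Pe80}. Tarsi \cite{Ta83} proved that left-to-right search is optimal on a balanced AND-OR tree under an independent identical distribution (IID). Saks and Wigderson \cite{SW86} treated the opposite extreme, in which the leaves may be correlated in any way.

Liu and Tanaka \cite{LT07} called a distribution that maximizes the cost of the best algorithm an eigen-distribution. They stated that, on a uniform binary tree, an eigen-distribution among the independent distributions (IDs) is an IID. Suzuki and Niida derived this from a constrained version. Here and below, the \emph{probability of a node} is the probability that its value is 0.

\begin{theorem}[Suzuki and Niida \cite{SN15}]\label{thm:sn}
Let $T$ be a uniform binary AND-OR tree with unit costs, and let $0<r<1$. Among the IDs whose root has probability $r$, every maximizer of the cost of the best depth-first algorithm is an IID.
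\end{theorem}

Peng, Peng, Ng, Tanaka and Yang \cite{PPNTY17} extended Theorem~\ref{thm:sn} to balanced multi-branching trees. Suzuki \cite{Su18} combined these results with Tarsi's theorem to cover algorithms that are not depth-first. Peng, Peng and Tanaka \cite{PPT22} treated certain balanced trees in which the cost of a query depends on its answer. All these theorems assume that the leaves are independent and that the tree is balanced. Ito and Suzuki \cite{IS24} compare equilibria on trees of arbitrary shape, but their distributions are unrestricted, which gives a different game.

We relax both assumptions. In place of independence we require the FKG lattice condition, a standard form of positive dependence. It holds for IDs, for mixtures of IIDs, and for ferromagnetic Ising measures on the leaves with arbitrary external fields.

\medskip
\noindent\textbf{Main Theorem} (Theorem~\ref{thm:main})
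\textit{Let $T$ be an AND-OR tree of any shape with positive leaf costs. Consider distributions whose root has a given probability $r$, where $0<r<1$.}
\begin{enumerate}
\item[(1)] \textit{Against depth-first algorithms, the maximum cost over FKG distributions is attained by an ID. It is a concave, differentiable function of $r$.}
\item[(2)] \textit{If costs do not depend on the answers, this ID is unique, except below nodes of probability $0$ or $1$.}
\item[(3)] \textit{If $T$ is balanced and its leaves have identical costs, the IID is the only maximizer among FKG distributions. This holds against depth-first algorithms and against all algorithms.}
\item[(4)] \textit{If costs do not depend on the answers and the height is at most $3$, then $(1)$ and $(2)$ hold against all algorithms.}
\end{enumerate}

For IIDs on uniform binary trees, concavity of the cost in the probability of the root is one of the two key lemmas of \cite{SN15}. On a general tree there is no symmetric candidate whose cost one could differentiate. We work instead with linear upper bounds on the cost, which can be averaged over everything an algorithm has seen so far. Lemmas~\ref{lem:concat} and \ref{lem:merge} give two ways to combine such bounds. The main step, Lemma~\ref{lem:cep}, shows that at every maximizer these two operations suffice to build an exact bound.

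A linear bound treats a sub-tree as a leaf with two costs, one for each value. Leaves of this kind go back to Saks and Wigderson \cite{SW86}, and the overlap hypothesis of Lemma~\ref{lem:merge} is an analogue of the weak-balance condition implicit in their work (see \cite[Definition 1.1]{IS24}). To pass to all algorithms we follow the plan of \cite{Su18}, using results of Greiner, Hayward, Jankowska and Molloy \cite{GHJM06}.

Section~\ref{sec:lemmas} develops the linear bounds, and section~\ref{sec:main} proves the main theorem. Section~\ref{sec:free} removes the constraint on $r$ for balanced trees with unit costs. Section~\ref{sec:comparison} gives two examples that mark the limits of the results.

\section{Notation and Conventions}

An \emph{AND-OR tree} is a finite rooted tree whose internal nodes have at least two children and are labeled AND and OR alternately. The root may have either label, and a single leaf is a tree of height 0. A query to a leaf $v$ costs $c_v^0>0$ if the answer is 0, and $c_v^1>0$ if it is 1. The costs are \emph{plain} if $c_v^0=c_v^1$ for each $v$; they may still vary from leaf to leaf. The leaves are \emph{identical} if the pair $(c_v^0,c_v^1)$ does not depend on $v$. A tree is \emph{balanced} if all leaves have the same depth and nodes of equal depth have equally many children.

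An \emph{algorithm} is a deterministic decision tree that finds the value of the root on every truth assignment. It is \emph{depth-first} if it makes no query below a node whose value is determined, and if, after a query below a node $v$, it stays below $v$ until the value of $v$ is determined. For a distribution $d$ on the assignments, let $p(d)$ be the probability of the root. Let $\D(d)$ and $\All(d)$ be the least expected cost of a depth-first algorithm and of an arbitrary algorithm, respectively. Both are continuous in $d$, and $\All\le\D$. For $0\le r\le1$ put
\[
g_T(r)=\max\{\D(d): d\text{ is an ID on }T,\ p(d)=r\}.
\]
This is at least the smallest leaf cost.

A distribution $d$ is \emph{FKG} if
\[
d(\omega\vee\omega')\,d(\omega\wedge\omega')\ge d(\omega)\,d(\omega')
\]
for all assignments $\omega,\omega'$, where $\vee$ and $\wedge$ act coordinatewise. We use two standard facts.
\begin{enumerate}
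\item[(F1)] Marginals of an FKG distribution are FKG. So are its conditional distributions given the values of some leaves, when those values have positive probability \cite{KR80}.
\item[(F2)] Under an FKG distribution, two increasing functions have non-negative covariance, and so do two decreasing functions \cite{FKG71}.
\end{enumerate}

The \emph{dual} of a tree is obtained by exchanging AND with OR and 0 with 1. Duality preserves costs and the FKG condition, and replaces $r$ by $1-r$. In proofs we therefore assume that the root is an OR-node, with children $1,\dots,n$. For a non-empty set $S$ of children, $T_S$ is the OR of their sub-trees; if $S=\{i\}$, it is the sub-tree $T_i$ itself. We write $d_S$ for the marginal of $d$ on $T_S$, and $g_S$ for $g_{T_S}$.

A depth-first algorithm evaluates the children one at a time. Under an ID, what it sees in one child says nothing about the others. Hence, for an ID $d$,
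\begin{equation}\label{eq:df}
\D(d)=\min_\sigma\sum_{j=1}^n\D(d_{\sigma(j)})\prod_{k<j}p(d_{\sigma(k)}),
\end{equation}
where $\sigma$ runs over the orders of the children. The \emph{index} of a child of an OR-node, with cost $c$ and probability $x$, is $c/(1-x)$; it is $\infty$ if $x=1$. Dually, under an AND-node it is $c/x$. Exchanging adjacent children gives the classical rule that \emph{every order with non-decreasing indices attains the minimum in \eqref{eq:df}}. If some children have a common finite index $\lambda$ and the product of their probabilities is $y$, then evaluating their OR costs $\lambda(1-y)$, because the sum telescopes.

\section{Linear Bounds between Costs and Probabilities}\label{sec:lemmas}

A function $L(t)=\beta-\gamma t$ is a \emph{bound} for a tree if $\D(d)\le L(p(d))$ for every FKG distribution $d$ on that tree. A bound is positive on $[0,1]$, so $\beta>0$ and $\beta>\gamma$. Its \emph{interval} is the non-empty open interval $I(L)=(\gamma,\beta)$.

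In the next two lemmas, $S_1,S_2,\dots$ are disjoint non-empty sets of children of an OR-node, and $L_j(t)=\beta_j-\gamma_jt$ is a bound for $T_{S_j}$.

\begin{lemma}[Concatenation]\label{lem:concat}
Every FKG distribution $d$ on $T_{S_1\cup S_2}$ satisfies
\begin{equation}\label{eq:concat}
\D(d)\le\D(d_{S_1})+\beta_2\,p(d_{S_1})-\gamma_2\,p(d).
\end{equation}
If $\gamma_j=\beta_{j+1}$ for $1\le j<k$, then $\beta_1-\gamma_kt$ is a bound for $T_{S_1\cup\dots\cup S_k}$.
\end{lemma}

\begin{proof}
Evaluate $T_{S_1}$ by a depth-first algorithm that is optimal for $d_{S_1}$. Let $H$ run over its complete histories that have positive probability and give the value 0. By (F1), the distribution $d^H$ on $T_{S_2}$ conditional on $H$ is FKG. After $H$, use a depth-first algorithm that is optimal for $d^H$; after a history of probability zero, use any depth-first continuation. The second stage costs at most $\sum_H d(H)L_2(p(d^H))$. Since
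\[
\sum_Hd(H)=p(d_{S_1}),\qquad\sum_Hd(H)\,p(d^H)=p(d),
\]
we obtain \eqref{eq:concat}. Substituting $\D(d_{S_1})\le\beta_1-\gamma_1p(d_{S_1})$ proves the second assertion for $k=2$. The general case follows by induction.
\end{proof}

Let $L$ be a bound and let $0<x<1$. Put $\lambda=L(x)/(1-x)$ and $u=\lambda-\beta$. Then $u=xL(1)/(1-x)>0$, and comparing the values at $0$ and $x$ gives
\begin{equation}\label{eq:form}
L(t)=\lambda(1-t)+u\Bigl(\frac tx-1\Bigr),\qquad\beta=\lambda-u,\qquad\gamma=\lambda-\frac ux.
\end{equation}

\begin{lemma}[Merging]\label{lem:merge}
Let $0<x_1,x_2<1$. Assume that $L_i(x_i)=\lambda(1-x_i)$ for $i=1,2$, with the same $\lambda$, and that $I(L_1)\cap I(L_2)\ne\emptyset$. Put $u_i=\lambda-\beta_i$ and $y=x_1x_2$, and define $u$ and $L$ by
\begin{equation}\label{eq:merge}
\frac{1-y}{u}=\frac{1-x_1}{u_1}+\frac{1-x_2}{u_2},\qquad L(t)=\lambda(1-t)+u\Bigl(\frac ty-1\Bigr).
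\end{equation}
Then $L$ is a bound for $T_{S_1\cup S_2}$, and $I(L)\supseteq I(L_1)\cup I(L_2)$. If an FKG distribution $d$ satisfies $\D(d)=L(p(d))$, then
\begin{equation}\label{eq:equality}
p(d)=y,\qquad p(d_{S_i})=x_i,\qquad\D(d_{S_i})=L_i(x_i)\quad(i=1,2).
\end{equation}
\end{lemma}

\begin{proof}
The intervals meet, so $\gamma_1<\beta_2$ and $\gamma_2<\beta_1$. By \eqref{eq:form}, this says that
\[
a_1:=u_1-x_1u_2>0,\qquad a_2:=u_2-x_2u_1>0.
\]
Put $W=u_2(1-x_1)+u_1(1-x_2)$, $\theta_1=u_2(1-x_1)/W$ and $\theta_2=u_1(1-x_2)/W$. The $\theta_i$ are positive and sum to 1. Expanding, we find
\begin{equation}\label{eq:u}
u=\frac{u_1u_2(1-y)}{W}=x_1u_2+\theta_1a_1=x_2u_1+\theta_2a_2.
\end{equation}
Thus $x_1u_2<u<u_1$ and $x_2u_1<u<u_2$. So $u<u_i$ and $u/y>u_i/x_i$ for both $i$, which gives the inclusion of intervals.

Let $d$ be FKG, and put
\[
s_i=\frac{p(d_{S_i})}{x_i},\qquad z=\frac{p(d)}{y},\qquad w_i=1+\theta_i(z-1)>0.
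\]
By \eqref{eq:form} and \eqref{eq:u},
\begin{align*}
L_1(x_1s_1)+\beta_2x_1s_1-\gamma_2yz-L(yz)
&=u_1(s_1-1)+x_1u_2(z-s_1)-u(z-1)\\
&=a_1(s_1-w_1).
\end{align*}
Apply \eqref{eq:concat} in both orders. For $i=1,2$ we get
\begin{equation}\label{eq:key}
\D(d)-L(p(d))\le\bigl[\D(d_{S_i})-L_i(p(d_{S_i}))\bigr]+a_i(s_i-w_i),
\end{equation}
and the bracket is at most 0. The events that $T_{S_1}$ and $T_{S_2}$ have the value 0 are decreasing, so (F2) gives $z\ge s_1s_2$. Hence
\begin{equation}\label{eq:product}
w_1w_2=z+\theta_1\theta_2(z-1)^2\ge z\ge s_1s_2.
\end{equation}
If $s_i<w_i$ for some $i$, then $\D(d)<L(p(d))$ by \eqref{eq:key}. Otherwise \eqref{eq:product} forces $z=1$ and $s_i=w_i=1$ for both $i$. Then \eqref{eq:key} gives $\D(d)\le L(p(d))$, with equality only if both brackets vanish.
\end{proof}

In \eqref{eq:equality} the values of the two sub-trees are uncorrelated. The next lemma will turn this into independence of their leaves.

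\begin{lemma}\label{lem:indep}
Let $(\xi,\eta)$ have an FKG distribution, where $\xi$ and $\eta$ are assignments to disjoint sets of leaves. Assume that each of the two marginals is an ID with all leaf probabilities in $(0,1)$. Let $f_1(\xi)$ and $f_2(\eta)$ be increasing functions, each depending on all of its variables. If $\Cov(f_1,f_2)=0$, then $\xi$ and $\eta$ are independent.
\end{lemma}

\begin{proof}
We make two observations, which also hold with $\xi$ and $\eta$ exchanged.

First, if $\varphi(\eta)$ is increasing, then $\E[\varphi\mid\xi]$ is increasing in $\xi$. To see this, condition on all coordinates of $\xi$ but one, and apply (F1) and (F2) to that coordinate and $\varphi$.

Second, an increasing function $\psi(\xi)$ with $\Cov(f_1,\psi)=0$ is constant. Indeed, for each coordinate $\xi_v$,
\[
\Cov(f_1,\psi)=\E\bigl[\Cov(f_1,\psi\mid\xi_v)\bigr]+\Cov\bigl(\E[f_1\mid\xi_v],\E[\psi\mid\xi_v]\bigr).
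\]
The first term is non-negative. The second is positive if $\psi$ depends on $\xi_v$, because $\xi$ has a product distribution with full support.

By the two observations, $\E[f_2\mid\xi]$ is constant. So every increasing $\varphi(\xi)$ is uncorrelated with $f_2$, and by the same observations $\E[\varphi\mid\eta]$ is constant. The increasing functions span all functions of $\xi$, and independence follows.
\end{proof}

\section{Main Theorem}\label{sec:main}

\subsection{Constraint Extremum Problem}

Let $T$ have an OR-root with children $1,\dots,n$, and let $0<r<1$.

\medskip
\noindent\textbf{Problem $P(r)$.} Maximize
\[
M(x)=\min_\sigma\sum_{j=1}^ng_{\sigma(j)}(x_{\sigma(j)})\prod_{k<j}x_{\sigma(k)}
\]
under the side conditions $x\in[0,1]^n$ and $x_1\cdots x_n=r$.

\medskip
By \eqref{eq:df}, the maximum is $g_T(r)$. All $x_i$ are positive. Hence an ID $d$ with $p(d)=r$ attains $g_T(r)$ if and only if $(p(d_i))_i$ solves $P(r)$ and $\D(d_i)=g_i(p(d_i))$ for every $i$.

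Call a tree $U$ \emph{regular} if $g_U$ is continuous and concave on $[0,1]$, it is differentiable on $(0,1)$, and $\D(d)\le g_U(p(d))$ for every FKG distribution $d$ on $U$. In that case $g_U$ is $C^1$ on $(0,1)$, and its tangent lines are bounds. We will show that every tree is regular.

\begin{lemma}\label{lem:cep}
Assume that $T_S$ is regular for every non-empty proper subset $S$ of the children. Let $x$ solve $P(r)$, and put $Z=\{i:x_i=1\}$. Then there are a partition $S_1,\dots,S_k$ of the children and bounds $L_j(t)=\beta_j-\gamma_jt$ for $T_{S_j}$ with the following properties, where $y_j=\prod_{i\in S_j}x_i$.
\begin{enumerate}
\item[(a)] $L_j(y_j)=g_{S_j}(y_j)$ for all $j$, and $\gamma_j=\beta_{j+1}$ for $j<k$.
\item[(b)] Each $S_j$ is a singleton, or equals $Z$, or is \emph{rigid}: every FKG distribution $d$ on $T_{S_j}$ with $\D(d)=L_j(p(d))$ has $p(d_i)=x_i$ for all $i\in S_j$.
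\item[(c)] $L(t)=\beta_1-\gamma_kt$ is a bound for $T$. The function $g_T$ is differentiable at $r$, and $L$ is its tangent line there.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: Clusters.} Since $r<1$, some child lies outside $Z$. For each $i\notin Z$, the tangent line of $g_i$ at $x_i$ is a bound for $T_i$. Write it in the form \eqref{eq:form}, with parameters $\lambda_i=g_i(x_i)/(1-x_i)$ and $u_i$.

Start with these singletons as \emph{clusters}. As long as two clusters have the same index and intersecting intervals, merge them by Lemma~\ref{lem:merge}. At the end, each cluster $S$ has an index $\lambda_S$ shared by its members, a probability $y_S=\prod_{i\in S}x_i$, and a bound
\begin{equation}\label{eq:cluster}
\lambda_S(1-t)+u_S\Bigl(\frac t{y_S}-1\Bigr),\qquad\text{where}\quad\frac{1-y_S}{u_S}=\sum_{i\in S}\frac{1-x_i}{u_i}.
\end{equation}
The value $\lambda_S(1-y_S)$ of this bound at $y_S$ is the cost of an ID, so it equals $g_S(y_S)$. A cluster with at least two members is rigid, by repeated use of \eqref{eq:equality}.

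List the clusters as $S_1,\dots,S_m$ by non-decreasing index, and call their bounds $L_1,\dots,L_m$. Clusters of equal index have disjoint intervals, and we list them so that their intervals go from right to left. Thus
\begin{equation}\label{eq:sameindex}
\lambda_{S_j}=\lambda_{S_{j+1}}\quad\Longrightarrow\quad\beta_{j+1}\le\gamma_j.
\end{equation}

\textbf{Step 2: Moving a cluster.} By \eqref{eq:form}, the index $g_i(t)/(1-t)$ has derivative $u_i/(x_i(1-x_i))>0$ at $t=x_i$. So we can move the coordinates in a cluster $S_j$ in a $C^1$ manner while keeping their indices equal to a common value $\lambda$. If $y$ is the product of these coordinates, then at the starting point
\[
\frac{d\log y}{d\lambda}=\sum_{i\in S_j}\frac{1-x_i}{u_i}=\frac{1-y_j}{u_{S_j}}>0.
\]
Hence $\lambda$ is an increasing $C^1$ function of $y$ near $y_j$. The cost of the moved cluster is $h_j(y)=\lambda(y)(1-y)$, and
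\begin{equation}\label{eq:h}
h_j(y_j)=L_j(y_j),\qquad h_j'(y_j)=-\lambda_{S_j}+u_{S_j}/y_j=-\gamma_j.
\end{equation}

\textbf{Step 3: Adjacent intervals touch.} Put $P_0=1$ and $P_j=y_1\cdots y_j$, so that $P_m=r$. Vary $P_1,\dots,P_{m-1}$ slightly by moving the clusters. As long as the indices remain non-decreasing along the list, the objective function equals
\[
\sum_{j=1}^mP_{j-1}\,h_j(P_j/P_{j-1})+r\sum_{i\in Z}g_i(1).
\]
By \eqref{eq:h}, the derivative of this expression with respect to $P_j$ at the starting point is $\delta_j=\beta_{j+1}-\gamma_j$, for $1\le j<m$.

If $S_j$ and $S_{j+1}$ have the same index, then $\delta_j\le0$ by \eqref{eq:sameindex}. Otherwise, increase $P_j$ slightly. This raises the index of $S_j$ and lowers that of $S_{j+1}$, so the list remains sorted. Since $x$ is a maximizer, again $\delta_j\le0$.

Now, if $m\ge2$, multiply all of $P_1,\dots,P_{m-1}$ by $1-\varepsilon$. This lowers the index of $S_1$, raises that of $S_m$, and changes no other index. The list remains sorted, so $\sum_{j<m}P_j\delta_j\ge0$. Therefore every $\delta_j$ is 0.

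\textbf{Step 4: The constant children.} If $Z$ is empty, put $k=m$. Otherwise put $k=m+1$ and $S_k=Z$, so that $y_k=1$. Note that $g_Z(1)=\sum_{i\in Z}g_i(1)$.

For $t<1$ close to 1, move $S_m$ to probability $y_m/t$, and give the children in $Z$ probabilities with product $t$ that attain $g_Z(t)$. The side condition still holds. Each new probability in $Z$ is at least $t$, so the indices in $Z$ tend to infinity as $t\to1$. Hence it is still optimal to evaluate $S_1,\dots,S_m,Z$ in this order. Maximality of $x$ gives
\[
P_{m-1}h_m(y_m/t)+\frac rt\,g_Z(t)\le P_{m-1}h_m(y_m)+r\,g_Z(1).
\]
Using \eqref{eq:h} and multiplying by $t/r$, we obtain
\[
g_Z(t)\le L_k(t)+o(1-t),\qquad\text{where}\quad L_k(t):=\gamma_m(1-t)+g_Z(1)\,t.
\]
The function $g_Z-L_k$ is concave and vanishes at 1. If it were positive anywhere, it would be at least a positive multiple of $1-t$ near 1. So $g_Z\le L_k$ on $[0,1]$. As $T_Z$ is regular, $L_k$ is a bound, and $\beta_k=\gamma_m$. This completes (a) and (b).

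\textbf{Step 5: The tangent line.} By Lemma~\ref{lem:concat}, $L$ is a bound for $T$, so $g_T\le L$. By (a), for all $t_1,\dots,t_k$,
\begin{equation}\label{eq:telescope}
\sum_{j=1}^kt_1\cdots t_{j-1}\,L_j(t_j)=L(t_1\cdots t_k).
\end{equation}
Taking $t_j=y_j$ gives $g_T(r)=M(x)=L(r)$. For $r'$ slightly below $r$, move $S_1$ to probability $y_1r'/r$. For $r'$ slightly above $r$, move $S_m$ to probability $y_mr'/r$. In both cases the list remains sorted. By \eqref{eq:h} and \eqref{eq:telescope}, the new objective value is $L(r')+o(|r'-r|)$. Since $g_T(r')$ lies between this value and $L(r')$, (c) follows.
\end{proof}

\begin{proposition}\label{prop:regular}
Every AND-OR tree is regular.
\end{proposition}

\begin{proof}
We use induction on the number of leaves. On a single leaf $v$, every distribution is an ID and $g_T(t)=c_v^0t+c_v^1(1-t)$.

For a larger tree, Lemma~\ref{lem:cep} shows that $g_T$ has a tangent line at every point of $(0,1)$, and that each of these lines is a bound. So $g_T$ is concave on $(0,1)$ and has limits at both endpoints. By compactness of the set of IDs, the limit at 0 is at most $g_T(0)$. Conversely, an ID attaining $g_T(0)$ is a limit of IDs with all leaf probabilities in $(0,1)$, whose root probabilities lie in $(0,1)$ and tend to 0. So the limit equals $g_T(0)$. The same argument applies at 1.

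A continuous concave function on $[0,1]$ is the infimum of its supporting lines at interior points. Here these lines are bounds, so $\D(d)\le g_T(p(d))$ for every FKG distribution $d$.
\end{proof}

\begin{lemma}\label{lem:unique}
Assume that the costs are plain. If $g_T$ is affine on an interval of positive length, it is constant there. If $T$ has an OR-root, then $P(r)$ has exactly one solution for each $r\in(0,1)$.
\end{lemma}

\begin{proof}
We use induction on the number of leaves. For a leaf, $g_T$ is constant. The first assertion is invariant under duality, so let the root be an OR-node. Take a solution $x$ of $P(r)$ and the objects given by Lemma~\ref{lem:cep}.

Suppose that $0<r'<1$, that $g_T(r')=L(r')$, and that $x'$ solves $P(r')$. Choose an ID $d$ with $p(d_i)=x_i'$ and $\D(d_i)=g_i(x_i')$ for all $i$, and put $y_j'=p(d_{S_j})>0$. Evaluating the sets in the order $S_1,\dots,S_k$ and using \eqref{eq:telescope}, we get
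\[
L(r')=\D(d)\le\sum_jy_1'\cdots y_{j-1}'\D(d_{S_j})\le\sum_jy_1'\cdots y_{j-1}'L_j(y_j')=L(r').
\]
So $\D(d_{S_j})=L_j(y_j')$ for every $j$.

We claim that $y_j'\ne y_j$ implies $\gamma_j=0$. If $y_j'\ne y_j$, then $S_j$ is not rigid, so it is a singleton or $Z$. In particular $T_{S_j}$ has fewer leaves than $T$. The concave function $g_{S_j}\le L_j$ meets $L_j$ at $y_j$ and at $y_j'$, and hence between them. The induction hypothesis gives $\gamma_j=0$, as claimed. For $j<k$ we have $\gamma_j=\beta_{j+1}>0$, and therefore $y_j'=y_j$.

If $r'=r$, then also $y_k'=y_k$. By (b), $x'=x$ on every $S_j$; on $Z$ this holds because the product of the coordinates is 1. Thus the solution is unique.

If $r'\ne r$, then $y_k'\ne y_k$, so $\gamma_k=0$ and $L$ is constant. Applying this to two interior points of an interval on which $g_T$ is affine proves the first assertion.
\end{proof}

\subsection{Replacement of Sub-trees by Leaves}

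An ID is \emph{tied} if all leaf probabilities lie in $(0,1)$ and, at every internal node, all children have the same index. Here the cost of a child is the value of $\D$ on its sub-tree. The next proposition is essentially the result of Greiner et al.\ \cite{GHJM06} on sibling tests of equal ratio, which extends Tarsi's theorem. We include a short proof.

\begin{proposition}\label{prop:replace}
Let $d$ be an ID whose restriction $d_v$ to the sub-tree at a node $v$ is tied. Replace this sub-tree by a leaf with probability $p(d_v)$ and plain cost $\D(d_v)$. Then neither $\D$ nor $\All$ changes. In particular, $\All(d)=\D(d)$ if $d$ itself is tied.
\end{proposition}

\begin{proof}
For $\D$ this follows from \eqref{eq:df}. Under an ID, the event that a leaf is queried is independent of its value, so only the mean cost of each leaf matters.

Consider any Boolean function $F(X\vee Y,\zeta)$ of independent variables. Let $X$ and $Y$ have probabilities $x,y\in(0,1)$ and mean costs $\lambda(1-x)$ and $\lambda(1-y)$. We claim that the optimal cost is unchanged if $X\vee Y$ is replaced by one variable $V$ with probability $xy$ and mean cost $\lambda(1-xy)$. Since $V$ again has index $\lambda$, the proposition follows by applying the claim and its dual repeatedly, from the leaves up to $v$.

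A query to $V$ can be simulated on $X,Y$ at the same expected cost. For the converse we use induction on the number of variables in $\zeta$. We may charge $\lambda$ for the answer 1 and nothing for the answer 0 at each of $X,Y,V$. Take an optimal algorithm for the original function. If it makes no query, there is nothing to prove. If it starts in $\zeta$, apply the induction hypothesis to both branches.

Otherwise we may assume that it starts with $X$. After the answer 0 it runs an algorithm $B$ for $F(Y,\zeta)$. Let $b_i$ be the expected cost of $B$ given $Y=i$, and let $e_i$ be the optimal cost of $F(i,\zeta)$. Then $b_0\ge e_0$, and the total cost is at least
\[
(1-x)(\lambda+e_1)+x(1-y)b_1+xyb_0\ge(1-xy)\min\{\lambda+e_1,b_1\}+xyb_0.
\]
Running $B$ with $V$ in place of $Y$ costs $(1-xy)b_1+xyb_0$. Querying $V$ first and continuing optimally costs $(1-xy)(\lambda+e_1)+xye_0$. One of these two is at most the right-hand side.
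\end{proof}

We also use the following theorem. For unit costs, see also \cite{SSU18}.

\begin{theorem}[Greiner, Hayward, Jankowska and Molloy \cite{GHJM06}]\label{thm:two}
Let $T$ have height at most $2$ and plain positive costs. Then $\All(d)=\D(d)$ for every ID $d$ with all leaf probabilities in $(0,1)$.
\end{theorem}

\begin{theorem}[\textbf{Main Theorem}]\label{thm:main}
Let $T$ be an AND-OR tree with positive costs, and let $0<r<1$. Let $\mathcal F_r$ be the set of FKG distributions $d$ on $T$ with $p(d)=r$.
\begin{enumerate}
\item[(1)] The maximum of $\D$ on $\mathcal F_r$ is $g_T(r)$. The function $g_T$ is concave and differentiable on $(0,1)$.
\item[(2)] Assume that the costs are plain, and let $d,d'$ be IDs that maximize $\D$ on $\mathcal F_r$. If no proper ancestor of a node has probability $0$ or $1$ under $d$, then that node has the same probability under $d$ and $d'$.
\item[(3)] Assume that $T$ is balanced and has identical leaves. Then $\D$ and $\All$ both have maximum $g_T(r)$ on $\mathcal F_r$, and for each of them the only maximizer is the IID in $\mathcal F_r$.
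\item[(4)] Assume that the costs are plain and the height is at most $3$. Then the maximum of $\All$ on $\mathcal F_r$ is $g_T(r)$, and an ID attains it. Every maximizer of $\All$ on $\mathcal F_r$ also maximizes $\D$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) This is contained in Proposition~\ref{prop:regular}.

(2) By Lemma~\ref{lem:unique} or its dual, each child of the root has the same probability under $d$ and $d'$. The restrictions of $d$ and $d'$ to its sub-tree are maximizers for that probability. If the probability lies in $(0,1)$, we repeat the argument in the sub-tree.

(3) Under an IID, the probability of the root increases continuously and strictly from 0 to 1 with that of the leaves. So $\mathcal F_r$ contains exactly one IID $d^*$. We prove the assertion on $\D$ by induction on the height. Height 0 is trivial.

Let the root be an OR-node. Put $x=r^{1/n}$, $\lambda=g_1(x)/(1-x)$ and $[j]=\{1,\dots,j\}$. The tangent line $K$ of $g_1$ at $x$ is a bound for every $T_i$. Merge the children one at a time by Lemma~\ref{lem:merge}. This is possible because the interval of the current bound always contains $I(K)$. We get a bound $L$ for $T$ with $L(r)=\lambda(1-r)$. By the induction hypothesis, this value is $\D(d^*)$. So $d^*$ is a maximizer.

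Let $d\in\mathcal F_r$ be any maximizer. Apply \eqref{eq:equality} to the merges in reverse order. For all $j$ we obtain
\[
p(d_{[j]})=x^j,\qquad p(d_j)=x,\qquad\D(d_j)=g_j(x).
\]
By the induction hypothesis, $d_j=d_j^*$. For $j\ge2$ the values of $T_{[j-1]}$ and $T_j$ are uncorrelated, and each depends on all of its leaves. Lemma~\ref{lem:indep} now gives $d_{[j]}=d^*_{[j]}$ successively for $j=2,\dots,n$. Hence $d=d^*$.

The IID $d^*$ is tied, so $\All(d^*)=g_T(r)$ by Proposition~\ref{prop:replace}. Every other $d\in\mathcal F_r$ satisfies $\All(d)\le\D(d)<g_T(r)$.

(4) First consider an OR of leaves with plain costs $c_i$, and let $0<t<1$. Choose $\lambda>\max_ic_i$ with $\prod_i(1-c_i/\lambda)=t$. The leaf probabilities $1-c_i/\lambda$ define a tied ID. The constant $c_i$ is a bound for the $i$-th leaf, with interval $(0,c_i)$. These intervals have a common point, so Lemma~\ref{lem:merge} merges the leaves one at a time. It shows that the tied ID maximizes $\D$ for root probability $t$. The dual statement holds for an AND of leaves.

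Now take an ID attaining $g_T(r)$, and approximate it by IDs with all leaf probabilities in $(0,1)$. In each approximation, replace the distribution below every internal node of depth 2 by the tied ID giving that node the same probability. This preserves the probability of the root, and by \eqref{eq:df} it does not decrease $\D$. For the resulting IDs, $\All=\D$ by Proposition~\ref{prop:replace} and Theorem~\ref{thm:two}. A limit point of them is an ID $d$ with $p(d)=r$ and $\All(d)\ge g_T(r)$. Since $\All\le\D\le g_T(r)$ on $\mathcal F_r$, all assertions follow.
\end{proof}

\section{The Theorem without the Constraint}\label{sec:free}

We now strengthen the statement of Liu and Tanaka. Its versions for multi-branching trees in \cite{PPNTY17} and \cite[Corollary 7]{Su18} concern IDs, and they assume that the maximizer gives the root a probability other than 0 and 1. We need no such assumption.

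\begin{theorem}\label{thm:free}
Let $T$ be a balanced tree of height $h\ge1$ with unit costs. Among all FKG distributions, $\D$ has exactly one maximizer. It is an IID, and it is also the only maximizer of $\All$.
\end{theorem}

\begin{proof}
Let the root be an OR-node with $n$ children. Write $g=g_T$ and $f=g_1$. Then $f(t)=\tilde g(1-t)$, where $\tilde g$ belongs to the dual of $T_1$. By Theorem~\ref{thm:main}(3) and continuity,
\begin{equation}\label{eq:rec}
g(t^n)=f(t)(1+t+\dots+t^{n-1})\qquad(0\le t\le1).
\end{equation}
By concavity, one-sided derivatives at the endpoints exist in $[-\infty,+\infty]$.

\textbf{Case 1:} $h=1$. Here $f=1$, so $g$ is strictly increasing. The only distribution with root probability 1 sets every leaf to 0. It is an IID, and it has $\All=\D=n$. For later use, note that $g'(0)=+\infty$ and $g'(1)=(n-1)/2$.

\textbf{Case 2:} $h\ge2$. We show by induction that $g'(0)=+\infty$ and $g'(1)=-\infty$. We have $f'(1)=-\tilde g'(0)=-\infty$, so $g'(1)=-\infty$ by \eqref{eq:rec}. The right-hand side of \eqref{eq:rec} has derivative $f(0)+f'(0)$ at 0. If $h=2$ and each child has $m$ leaves, this is $m-(m-1)/2>0$. If $h\ge3$, it is $+\infty$. As $n\ge2$, in both cases $g'(0)=+\infty$.

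Thus the maximum of $g$ is attained at some $r\in(0,1)$. The tangent line at $r$ is the bound $L$ from the proof of Theorem~\ref{thm:main}(3). It is horizontal, and by \eqref{eq:equality} it meets $g$ only at $r$. So $r$ is the only maximum point of $g$. Proposition~\ref{prop:regular} and Theorem~\ref{thm:main}(3) complete the proof.
\end{proof}

\section{Comparison with Wider Classes}\label{sec:comparison}

A distribution is \emph{positively associated} if any two increasing events have non-negative covariance. By (F2), every FKG distribution has this property. For this wider class, parts (1) and (3) of Theorem~\ref{thm:main} fail by a factor exponential in the height.

\begin{theorem}\label{thm:assoc}
There is a constant $c>0$ with the following property. Let $T$ be the uniform binary tree of height $2k$ with unit costs, and let $0<r<1$. Then some positively associated distribution $d$ with $p(d)=r$ satisfies
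\[
\All(d)\ge c\,r(1-r)\,(28/27)^k\,g_T(r).
\]
\end{theorem}

\begin{proof}
Under an IID, adding two levels multiplies the cost by $(1+t)(2-t^2)$ for some $t\in[0,1]$. This factor is less than $2.7$, so $g_T(r)\le2.7^k$. The zero-error randomized complexity of $T$ is $\Theta\bigl(((1+\sqrt{33})/4)^{2k}\bigr)$ \cite{SW86}. By Yao's principle \cite{Ya77}, there is a distribution $\mu$ with $\All(\mu)\ge c\cdot2.8^k$, where $c>0$ is absolute.

Put $\varepsilon=r(1-r)$. Let $d$ consist of $\varepsilon\mu$, an additional mass $r-\varepsilon p(\mu)\ge r^2$ on the all-0 assignment, and an additional mass $1-r-\varepsilon(1-p(\mu))\ge(1-r)^2$ on the all-1 assignment. Then $p(d)=r$ and $\All(d)\ge\varepsilon\All(\mu)$. A non-trivial increasing event contains the all-1 assignment and omits the all-0 assignment. So the covariance of two such events $A,B$ is
\[
d(A\cap B)\,d(A^c\cap B^c)-d(A\setminus B)\,d(B\setminus A)\ge(1-r)^2r^2-\varepsilon^2=0.\qedhere
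\]
\end{proof}

Next we show that the height in Theorem~\ref{thm:main}(4) cannot be raised. The algorithm below postpones a leaf whose value is almost surely known, an idea taken from \cite[Proposition 5]{Su18}. What matters here is that it does so against the eigen-distribution itself.

\begin{theorem}\label{thm:four}
There is a tree $T$ of height $4$, with eight leaves and unit costs, such that for $r=25/36$,
\[
\max\{\All(d):d\text{ is an ID},\ p(d)=r\}<g_T(r)=55/12.
\]
\end{theorem}

\begin{proof}
Put $V=(v_1\wedge v_2)\vee v_3$, $U=V\wedge v_4$ and $T=U\vee U'$, where $U'$ is a copy of $U$ on new leaves. Let $d^*$ be the ID that gives $v_1,v_2,v_3,v_4$, and likewise their copies, the probabilities $1/2,1/2,1,1/3$.

We have $g_{v_1\wedge v_2}(t)=1+\sqrt{1-t}$. Evaluating $v_1\wedge v_2$ first shows that
\[
g_V\le\max_{0\le t\le1}\bigl(1+\sqrt{1-t}+t\bigr)=9/4.
\]
By Proposition~\ref{prop:regular}, the constant $9/4$ is a bound for $V$. Under $d^*$, the tree $V$ has probability $3/4$ and cost $9/4$.

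In the dual of $U$, the two children have probabilities $1/4$ and $2/3$, and constant bounds $9/4$ and $1$. Both indices are 3, and the intervals meet. By Lemma~\ref{lem:merge}, $g_U(5/6)=5/2$, and $d^*$ attains this value on $U$. Merging the two equal tangent lines for $U$ and $U'$ gives
\[
g_T(25/36)=\frac52\Bigl(1+\frac56\Bigr)=\frac{55}{12}=\D(d^*).
\]
No internal node has probability 0 or 1 under $d^*$. By Theorem~\ref{thm:main}(2), every other ID $d$ with $p(d)=r$ has $\All(d)\le\D(d)<55/12$.

Against $d^*$, left-to-right search costs $55/12$. Modify it as follows. If $v_1\wedge v_2$ has the value 0, evaluate $U'$ next, and return to $v_3$ only if $U'$ has the value 0. This saves one query with probability $(3/4)(1/6)=1/8$, and almost surely adds none. So $\All(d^*)<55/12$ as well. The maximum in the statement is attained, and the theorem follows.
\end{proof}

\section{Conclusive Remarks}

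On a balanced tree with identical leaves, the eigen-distribution makes all orders of the children equally good. One might expect the same on every tree, but the ID $d^*$ in Theorem~\ref{thm:four} shows otherwise. It is the unique maximizer of $\D$ among IDs with its root probability, and it makes the leaf $v_3$ constant. The proof of Lemma~\ref{lem:cep} gives the general form: the non-constant children fall into clusters, indices are equal within each cluster, and the intervals of consecutive clusters touch.

Two questions remain open for unbalanced trees of height at least 4, when all algorithms are allowed. Is the maximum of $\All$ on $\mathcal F_r$ always attained by an ID? Is it concave in $r$? For these trees our results give only the upper bound $g_T(r)$.

\begin{thebibliography}{99}
\bibitem{FKG71} C. M. Fortuin, P. W. Kasteleyn and J. Ginibre, Correlation inequalities on some partially ordered sets, \textit{Comm. Math. Phys.} 22 (1971) 89--103.
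\bibitem{GHJM06} R. Greiner, R. Hayward, M. Jankowska and M. Molloy, Finding optimal satisficing strategies for and-or trees, \textit{Artif. Intell.} 170 (2006) 19--58.
\bibitem{IS24} F. Ito and T. Suzuki, Separation and collapse of equilibria inequalities on AND-OR trees without shape constraints, arXiv:2405.20138 (2024).
\bibitem{KR80} S. Karlin and Y. Rinott, Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions, \textit{J. Multivariate Anal.} 10 (1980) 467--498.
\bibitem{KM75} D. E. Knuth and R. W. Moore, An analysis of alpha-beta pruning, \textit{Artif. Intell.} 6 (1975) 293--326.
\bibitem{LT07} C. G. Liu and K. Tanaka, Eigen-distribution on random assignments for game trees, \textit{Inform. Process. Lett.} 104 (2007) 73--77.
\bibitem{Pe80} J. Pearl, Asymptotic properties of minimax trees and game-searching procedures, \textit{Artif. Intell.} 14 (1980) 113--138.
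\bibitem{PPNTY17} W. Peng, N. Peng, K. Ng, K. Tanaka and Y. Yang, Optimal depth-first algorithms and equilibria of independent distributions on multi-branching trees, \textit{Inform. Process. Lett.} 125 (2017) 41--45.
\bibitem{PPT22} W. Peng, N. Peng and K. Tanaka, The eigen-distribution for multi-branching weighted trees on independent distributions, \textit{Methodol. Comput. Appl. Probab.} 24 (2022) 277--287.
\bibitem{SW86} M. Saks and A. Wigderson, Probabilistic Boolean decision trees and the complexity of evaluating game trees, in: \textit{Proc. 27th IEEE FOCS}, 1986, 29--38.
\bibitem{SSU18} M. Shigemizu, T. Suzuki and K. Usami, Independent distributions on a multi-branching AND-OR tree of height 2, arXiv:1804.06601 (2018).
\bibitem{Su18} T. Suzuki, Non-depth-first search against independent distributions on an AND-OR tree, \textit{Inform. Process. Lett.} 139 (2018) 13--17. Statement numbers refer to arXiv:1709.07358.
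\bibitem{SN15} T. Suzuki and Y. Niida, Equilibrium points of an AND-OR tree: under constraints on probability, \textit{Ann. Pure Appl. Logic} 166 (2015) 1150--1164; arXiv:1401.8175.
\bibitem{Ta83} M. Tarsi, Optimal search on some game trees, \textit{J. ACM} 30 (1983) 389--396.
\bibitem{Ya77} A. C.-C. Yao, Probabilistic computations: toward a unified measure of complexity, in: \textit{Proc. 18th IEEE FOCS}, 1977, 222--227.
\end{thebibliography}

\end{document}
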